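# THE BREAKDOWN POINT OF NONPARAMETRIC INSTRUMENTAL VARIABLES ESTIMATION

Claude

*Autonomous unpublished manuscript*

We study nonparametric instrumental variables (NPIV) regression when the moment condition may fail by a small amount $b$ everywhere, and by a large amount on an unknown set of instrument values of probability $\epsilon$. The instruments are continuously distributed on a cube and the structural function lies in a Hölder ball. If the first stage is complete and analytic in the instruments and $b=0$, the structural function is point identified whenever $\epsilon<1/2$, even with a single instrument. Under weak regularity of the reduced form, a least median estimator retains any logarithmic rate that is optimal under full validity. For periodic designs that satisfy two-sided link conditions with decay $e^{-\Omega(t)}$ at frequency $t$, where $\Omega$ grows between two powers, we determine the minimax risk jointly in $(n,b,\epsilon)$, up to constant factors in the risk and in $\epsilon$. In these designs the breakdown point is $1/2$ if $\int^\infty\Omega(t)t^{-2}dt$ diverges and is zero otherwise. Thus ill-posedness protects against gross misspecification. Finally, consider a normal or exponential-family first stage with a polynomial index, a sufficiently smooth structural function, $b=0$, and an invalid set of probability below $1/2$ made up of finitely many boxes. Every linear functional that meets the Severini–Tripathi condition then remains estimable at rate $n^{-1/2+\eta}$ for each $\eta>0$.

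## INTRODUCTION

In the *Monadology* of 1714, Leibniz held that every body feels all that takes place in the universe, "so that he who sees all might read in each what is happening everywhere". Deaner (2019) draws a pessimistic lesson from a similar thought of Fichte's: if everything is connected then no instrument is exactly valid. But Leibniz's remark also has a hopeful side. If the whole can be read from any part, then a good many parts can be corrupted and the whole still recovered.

Deaner studies violations of the NPIV moment condition that are uniformly small. He shows that ill-posedness turns them into large biases, and he proposes bounds that allow for a violation of size at most $b$. However, many threats to validity are large and local. In the Engel curve application of Blundell *et al.* (2007) the instrument is income. In-kind benefits may shift food demand substantially over ranges of income that the researcher cannot locate. Robust statistics measures tolerance of such gross errors by the breakdown point (Hampel (1971)). We ask what the breakdown point of an NPIV model is, and what it costs to attain it.

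One might expect the answer to be zero. A nonparametric model with one instrument and one regressor seems to have no spare moment conditions. Indeed, if the regressor is its own instrument then a bump in the reduced form can always be attributed to a bump in the structural function. The same is true if the regressor equals the instrument plus a standard Laplace error, because a smooth bump $g$ is then the reduced form of $g-g''$. But if the error is normal then the reduced form of *any* bounded structural function is analytic, and no change in that function can imitate a local violation. The smoothing that makes the problem ill-posed also makes the moment conditions redundant. Extrapolation is itself unstable, so it is not clear that this redundancy has any statistical value. We show that it does.

Firstly, suppose the first stage is complete and analytic, and the instruments are valid outside an unknown set of probability $\epsilon<1/2$. Then the structural function is identified and a least median estimator is consistent. Under weak regularity of the reduced form, its risk is at most a constant times the minimax risk from $n^\theta$ observations with fully valid instruments, for some $\theta>0$. Logarithmic rates are therefore unchanged. We do not assume that the structural function or the violation is analytic.

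Secondly, we locate the boundary of this phenomenon in periodic designs that satisfy two-sided link conditions. For example, suppose there are $d$ instruments and $d$ regressors, the structural function has Hölder smoothness $p$, and the first stage damps frequency $t$ by a factor $\exp(-ct^a)$. Let $L=\log\frac{1}{b+1/n}$ and keep $\epsilon$ bounded away from $1/2$. The minimax risk in the supremum norm is of order:

$$
L^{-p/a}+\epsilon^{\frac{p}{d(1-a)}}\quad\text{if }a<1,\qquad\qquad L^{-p/a}\quad\text{if }a\ge1
$$

Greater ill-posedness raises the sensitivity to $b$, as Deaner's analysis suggests. But it lowers the sensitivity to $\epsilon$, and from $a=1$ onward $\epsilon$ affects only the constant. For general rates of decay the breakdown point jumps from $0$ to $1/2$ at the threshold of quasi-analyticity.

Thirdly, the slow rates cannot be avoided by finding a better first stage of any familiar kind. Once $\epsilon>0$, no piecewise analytic design permits a rate faster than logarithmic.

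Fourthly, fast rates survive for functionals. For normal and exponential-family first stages, under the conditions of Theorem 3.4, the linear functionals that Deaner shows to be robust can be estimated at nearly the parametric rate.

The closest econometric work concerns many instruments of which a minority are invalid. Han (2008) and Kang *et al.* (2016) establish majority rules in linear models. Hartford *et al.* (2020) allow nonlinear effects and aggregate the estimates from several candidate instruments. Here there may be only one instrument, and no single value of it identifies the structural function. Hotz *et al.* (1997) derive bounds when an instrument is invalid for an unobserved fraction of the population. Chen & Reiss (2011) and Chen & Christensen (2018) give minimax rates for NPIV with valid instruments. Shen *et al.* (2026) study functionals when the NPIV equation has no solution, whereas we aim to recover the true structural function.

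Several of our tools are borrowed. The principle that one can correct errors up to half the minimum distance comes from coding theory (see, e.g., Candès & Tao (2005)). The reduction to a modulus of continuity follows Donoho (1994), and the criterion function follows Rousseeuw (1984). The logarithmic integral is the classical criterion of Denjoy, Carleman, Ingham and Beurling (see Koosis (1988)). We credit its quantitative versions in the Appendix. To our knowledge the breakdown analysis of NPIV and the rates we derive are new.

Section 1 sets up the model. Section 2 relates the worst-case bias and the breakdown point to the first stage. Section 3 presents the estimator and the minimax rates. Proofs are in Appendix A.

## 1. NPIV MODELS WITH PARTLY VALID INSTRUMENTS

We observe $n$ independent draws of $(Y,X,Z)$. As in Deaner (2019), $h_0$ is the structural function, $g_0(Z)=E[Y|Z]$ is the reduced form, $A[h](Z)=E[h(X)|Z]$, and:

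$$u_0(Z)=E[Y-h_0(X)|Z],\qquad g_0=A[h_0]+u_0$$

We call the law of $(X,Z)$ the 'design' and write $\mu$ for the law of $Z$. In place of instrumental validity we assume:

$$\mu(|u_0|>b)\le\epsilon\tag{1.1}$$

The standard model has $b=\epsilon=0$ and Deaner's partially identified model has $\epsilon=0$. The set on which $|u_0|>b$ is unknown.

### 1.1. *Standard Assumptions*

Let $|\cdot|_\infty$ be the supremum norm. For $p>0$, $\|h\|_{C^p}$ is the largest of the supremum norms of the partial derivatives of $h$ of order less than $p$, and of the Hölder constants with exponent $p-\lceil p\rceil+1$ of those of order $\lceil p\rceil-1$.

**ASSUMPTION 1.1** $X$ takes values in $\mathcal X=[0,1]^{d_X}$. $Z$ has a density $f_Z$ on $\mathcal Z=[0,1]^d$ that is bounded above and away from zero. The structural function lies in $\mathcal H=\{h:\|h\|_{C^p}\le1\}$.

**ASSUMPTION 1.2** (Completeness) If $h$ is continuous and $A[h]=0$ almost surely, then $h=0$.

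We maintain Assumption 1.1 throughout. The set $\mathcal H$ is convex, symmetric and compact in the supremum norm. The letters $c$ and $C$ denote positive constants that may change between appearances. They may depend on the design and on anything a statement holds fixed.

### 1.2. *Worst-Case Bias and the Breakdown Point*

The identified set is $\Theta(g_0)=\{h\in\mathcal H:\mu(|g_0-A[h]|>b)\le\epsilon\}$. Its size is governed by the modulus:

$$\omega(b,\epsilon)=\sup\{|h|_\infty:\ h\in\mathcal H,\ \mu(|A[h]|>b)\le\epsilon\}$$

The modulus is nondecreasing in both arguments. By rescaling $h$, and by considering constant functions, we see that for $\lambda\ge1$:

$$\omega(\lambda b,\epsilon)\le\lambda\,\omega(b,\epsilon),\qquad\omega(b,\epsilon)\ge\min\{b,1\}\tag{1.2}$$

The 'breakdown point' $\epsilon^*$ is the supremum of the $\epsilon\le1/2$ for which, with $b=0$, no identified set has more than one element. We set $\epsilon^*=0$ if there is no such $\epsilon$.

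**PROPOSITION 1.1** *For $\epsilon\le1/2$, the supremum over $g_0$ of the diameter of $\Theta(g_0)$ in the supremum norm equals $2\omega(b,2\epsilon)$. Consequently:*

$$\epsilon^*=\tfrac12\inf_{h\in\mathcal H,\,h\ne0}\mu(A[h]\neq0)$$

Elements of $\Theta(g_0)$ are observationally equivalent. So no estimator has worst-case asymptotic bias below $\omega(b,2\epsilon)$. The midpoint of the envelopes of $\Theta(g_0)$ has exactly this worst-case error.

## 2. ILL-POSEDNESS AND GROSS MISSPECIFICATION

We measure smoothing by a 'weight'. This is a function $\Omega:[1,\infty)\to[1,\infty)$ with $\Omega(1)=1$ such that, for some $0<a_0\le a_1$:

$$\lambda^{a_0}\Omega(t)\le\Omega(\lambda t)\le\lambda^{a_1}\Omega(t),\qquad\lambda,t\ge1\tag{2.1}$$

A weight is continuous and strictly increasing. Examples are $t^a$ and $t/\log(e-1+t)$. We write:

$$\mathcal I(k,K)=\int_k^K\frac{\Omega(t)}{t^2}\,dt$$

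### 2.1. *Smooth First Stages*

**ASSUMPTION 2.1** There are a weight $\Omega$, a constant $C_0$ and a Lipschitz function $v:\mathcal Z\to(0,1]$ with the following property. For each continuous $h$ with $|h|_\infty\le1$, the product $vA[h]$ has an infinitely differentiable version. For each $j\ge1$, its $j$th derivative in any unit direction is bounded in magnitude by $(C_0\,\Omega^{-1}(j))^j$.

We call the design 'analytic' if this holds with $\Omega(t)=t$, and 'entire' if it holds with $\Omega(t)/t\to\infty$. An entire design is analytic. The assumption concerns only the observables $X$ and $Z$.

By Cauchy's estimates, the design is analytic if the functions $vA[h]$ extend to uniformly bounded holomorphic functions on a complex neighborhood of $\mathcal Z$. It is entire if they extend to $\mathbb C^d$ with the bound $\exp(C(1+|z|)^r)$ for some $r\ge2$. In that case circles of radius $j^{1/r}$ give $\Omega(t)=t^{r/(r-1)}$.

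For example, let $X$ be a fixed increasing homeomorphism of $\pi(Z)+V$ onto $(0,1)$, with $V$ independent of $Z$ and $\pi$ analytic near $\mathcal Z$. The design is analytic if $V$ is normal, logistic or Student. It is entire if $V$ is normal and $\pi$ is a polynomial. It is also entire in the exponential families of Newey & Powell (2003), where $f(x|z)\propto s(x)\exp(T(x)'\pi(z))$, provided $T$ is bounded and $\pi$ is polynomial. There $v$ is proportional to the normalizing constant.

**THEOREM 2.1** *Suppose Assumption 2.1 holds.*

*a. If Assumption 1.2 holds and $\mathcal I(1,\infty)=\infty$, then $\epsilon^*=1/2$. Moreover, for any $\epsilon<1$ and any $g_0$, at most $1/(1-\epsilon)$ continuous functions $h$ satisfy $\mu(g_0\ne A[h])\le\epsilon$.*

*b. Fix $\bar\epsilon<1$. If the design is analytic, there are $C$ and $\theta\in(0,1)$ such that $\omega(b,\bar\epsilon)\le C\omega(b^\theta,0)$ for all $b\le1$. If the design is entire, one can take any $\theta\in(0,1)$.*

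Under the conditions of part a., with $b=0$ and $\epsilon<1/2$, both $h_0$ and the violation $u_0$ are identified. If the instruments are valid on only a tenth of their distribution, then at most ten candidates for $h_0$ remain. Part b. states that gross violations do no more harm than replacing $b$ with a power of $b$.

### 2.2. *The Role of Ill-posedness*

To obtain matching bounds we use link conditions in the trigonometric basis. For $\xi\in\mathbb Z^d$ let $\langle\xi\rangle=\max\{1,|\xi_1|,\dots,|\xi_d|\}$. For a function $f$ with Fourier coefficients $f_\xi$ define:

$$\|f\|_{(\sigma)}^2=\sum_\xi|f_\xi|^2e^{2\sigma\Omega(\langle\xi\rangle)}$$

Whenever we invoke part of the next assumption, $d_X=d$, the cubes are regarded as tori, and $\mathcal H$ is the periodic Hölder ball. The other results of the paper also hold under this convention.

**ASSUMPTION 2.2** There are a weight $\Omega$ and constants $C_1$ and $0<\sigma_0\le\sigma_1$ such that:

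i. For every continuous $h$, $\|A[h]\|_{(\sigma_0)}\le C_1\|h\|_{(0)}$ and $\|h\|_{(-\sigma_1)}\le C_1\|A[h]\|_{(0)}$.

ii. Every $g$ with $\|g\|_{(\sigma_1)}<\infty$ equals $A[h]$ for some continuous $h$ with $\|h\|_{(\sigma_0)}\le C_1\|g\|_{(\sigma_1)}$.

Part i. bounds the degree of ill-posedness from both sides, in the spirit of Chen & Reiss (2011). It implies Assumptions 1.2 and 2.1. Part ii. states that every sufficiently smooth reduced form comes from a smooth structural function, so the model is just identified in the usual sense.

The leading example is $X=Z+V$ modulo one, with $V$ independent of $Z$. Both parts hold if:

$$ce^{-C\Omega(\langle\xi\rangle)}\le|E[e^{2\pi i\xi'V}]|\le Ce^{-c\Omega(\langle\xi\rangle)}$$

Independent symmetric stable errors of index $a$ give $\Omega(t)=t^a$. Part ii. needs only the lower bound. So when the characteristic function is bounded below by a negative power of $\langle\xi\rangle$, part ii. holds for every weight.

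For $b\le1/e$ let $K(b)=\Omega^{-1}(\log(1/b))$, with $K(0)=\infty$. This is roughly the highest frequency that can be recovered when $\epsilon=0$. For $x\ge0$ define:

$$k(b,x)=\sup\big(\{1\}\cup\{k\in[1,\infty):\ k\le K(b),\ \mathcal I(k,K(b))\ge x\}\big)$$

**THEOREM 2.2** *Suppose Assumption 2.2 holds and fix $\bar\epsilon<1$. There are $c$ and $C$ such that, for all $0\le b\le1/e$ and $0\le\epsilon\le\bar\epsilon$:*

$$c\,k(b,c\epsilon^{1/d})^{-p}\le\omega(b,\epsilon)\le C\,k(b,C\epsilon^{1/d})^{-p}$$

*In particular, $\epsilon^*=1/2$ if $\mathcal I(1,\infty)=\infty$, and $\epsilon^*=0$ if $\mathcal I(1,\infty)<\infty$. The last conclusion needs only Assumption 2.2.ii.*

The formula has a simple reading. By giving up the frequencies between $t$ and $2t$, one can extrapolate the reduced form over a distance of order $\Omega(t)/t$. An invalid set of probability $\epsilon$ can be of width $\epsilon^{1/d}$. One therefore starts at $K(b)$ and gives up frequencies until the distances add up to that width. If the integral converges, then even infinitely many frequencies carry one only a finite distance.

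### 2.3. *A Limit for Piecewise Analytic Designs*

We call the design 'piecewise analytic' if the law of $(X,Z)$ has the form $f(x|z)\,dx\,\mu(dz)$, with $f$ real analytic, outside a closed Lebesgue-null subset of $\mathcal X\times\mathcal Z$ that contains the boundary. This allows kinks, jumps and singular components. It includes the exogenous case $X=Z$.

**THEOREM 2.3** *Suppose that the design is piecewise analytic and $\epsilon>0$, or that it is analytic and $\epsilon\ge0$. Then there is $c>0$, which may depend on $\epsilon$, such that $\omega(b,\epsilon)\ge c(\log(1/b))^{-pd/d_X}$ for all $0<b\le1/e$.*

In these designs, any better-than-logarithmic stability near a given value of $X$ comes from an arbitrarily small set of instrument values. A researcher who cannot vouch for that set faces a severely ill-posed problem. When $d=d_X$, Theorem 2.2 with $\Omega(t)=t$ shows that the bound is attained by Cauchy first-stage errors.

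### 2.4. *Discussion*

Deaner identifies a trade-off between flexibility and robustness. Theorem 2.2 exhibits a second trade-off, between two kinds of robustness. Among designs with $\Omega(t)=t^a$, those least sensitive to small and pervasive violations are the most sensitive to large and local ones. The converse results are limited to the stated classes. We do not claim that every design with a positive breakdown point is severely ill-posed.

Exact analyticity is not essential. Suppose that, outside a set of probability $\epsilon'$, the conditional law of $X$ is within $b'$ in total variation norm of that of a second design with the same $\mu$. Directly from the definition, $\omega(b,\epsilon)$ is at most the modulus of the second design at $(b+b',\epsilon+\epsilon')$.

Standard estimators cannot exploit these results. Partition $\mathcal Z$ into finitely many sets $B_j$ of probability at most $\epsilon$. Each outcome $Y=1\{Z\in B_j\}$ is compatible with $h_0=0$, and their sum is compatible with $h_0=1$. So for $\epsilon>0$, no estimator that is linear in the outcomes is always consistent. This covers series two-stage least squares and Tikhonov estimators whose tuning does not depend on $Y$.

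## 3. THE LEAST QUANTILE APPROACH

### 3.1. *An Estimator and a Confidence Set*

Divide $\mathcal Z$ into $J^d$ equal cubes, which we call cells. Except in Subsection 3.3, $J=\lceil n^{1/(d+d_X+2)}\rceil$. Let $\hat r_h(z)$ be the average of $Y_i-h(X_i)$ over the observations in the cell containing $z$, or zero if there are none. Let $\hat\mu$ be the empirical law of $Z$. For $\tau\in(0,1)$ define:

$$Q_\tau(h)=\min\{t\ge0:\hat\mu(|\hat r_h|>t)\le\tau\},\qquad\hat h_\tau\in\arg\min_{h\in\mathcal H}Q_\tau(h)$$

The criterion is continuous on the compact set $\mathcal H$, so a measurable minimizer exists. The estimator does not use knowledge of the design or of $b$. The least median estimator $\hat h_{1/2}$ does not use $\epsilon$ either.

For uniform rates we place a weak restriction on the reduced form. Fix $M\ge2$ and $s\in(0,1]$. Let $\mathcal G$ be the set of functions that, for every $J$, lie within $L_1(\mu)$ distance $MJ^{-s}$ of a function that is constant on cells. This allows jumps, and $s$ may be arbitrarily small.

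**ASSUMPTION 3.1** $A[h]\in\mathcal G$ for all $h\in\mathcal H$.

This follows from Assumption 2.1 when $M$ is large enough. Let $\mathcal P(b,\epsilon)$ be the set of pairs of a data distribution with the given design and a function $h_0\in\mathcal H$ that satisfy (1.1), $E[Y^2]\le M^2$ and $g_0\in\mathcal G$. The minimax risk is:

$$R_n(b,\epsilon)=\inf_{\hat h}\sup_{\mathcal P(b,\epsilon)}E|\hat h-h_0|_\infty$$

The infimum includes estimators that know the design. Let $\kappa=\min\{s,p\}/(3(d+d_X+2))$ and $\delta_n=n^{-\kappa}$. When $\epsilon+\delta_n<1$, our confidence set is:

$$\hat\Theta=\{h\in\mathcal H:Q_{\epsilon+\delta_n}(h)\le b+2\delta_n\}$$

### 3.2. *Consistency and Convergence Rates*

The first theorem reduces the statistical problem to the modulus $\omega$.

**THEOREM 3.1** *Suppose Assumption 3.1 holds in parts a. to c. The constant $C$ does not depend on $n$, $b$, $\epsilon$ or $\tau$.*

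*a. $R_n(b,\epsilon)\ge\frac14\omega(b+n^{-1/2},\epsilon)$.*

*b. If $\tau\ge\epsilon+\delta_n$, then $\sup_{\mathcal P(b,\epsilon)}E|\hat h_\tau-h_0|_\infty\le C\omega(b+2\delta_n,\epsilon+\tau+\delta_n)$.*

*c. Uniformly over $\mathcal P(b,\epsilon)$, with probability at least $1-C\delta_n$, the set $\hat\Theta$ contains $\Theta(g_0)$ and has diameter at most $2\omega(b+4\delta_n,2\epsilon+4\delta_n)$.*

*d. Suppose only that $E[Y^2]<\infty$ and that (1.1) holds with $b=0$. If $\epsilon<\tau<2\epsilon^*-\epsilon$, then $|\hat h_\tau-h_0|_\infty\to^p0$.*

By part d., consistent estimation is possible for every $\epsilon<\epsilon^*$, with no smoothness condition on the violation or the invalid set. When $\epsilon^*=1/2$ the least median estimator works for all $\epsilon<1/2$. By part c., the envelopes of $\hat\Theta$ form a conservative uniform confidence band.

**THEOREM 3.2** *Suppose Assumptions 2.2 and 3.1 hold and fix $\bar\epsilon<1/2$. There are $c$, $C$ and $n_0$ such that, for all $n\ge n_0$, $0\le b\le1/4$ and $0\le\epsilon\le\bar\epsilon$:*

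$$c\,k(b+1/n,c\epsilon^{1/d})^{-p}\le R_n(b,\epsilon)\le C\,k(b+1/n,C\epsilon^{1/d})^{-p}$$

*The right-hand side bounds the risk of $\hat h_\tau$ with $\tau=\epsilon+\delta_n$, and also the diameter in Theorem 3.1.c. For fixed $\epsilon\in(0,1/2)$:*

*a. If $\mathcal I(1,\infty)<\infty$, then $R_n(0,\epsilon)$ is bounded away from zero.*

*b. If $\mathcal I(1,\infty)=\infty$ and $\Omega(t)/t\to0$, then $R_n(0,\epsilon)\to0$ but $R_n(0,\epsilon)/R_n(0,0)\to\infty$.*

*c. If $\Omega(t)/t$ is bounded away from zero, then $R_n(0,\epsilon)/R_n(0,0)$ is bounded.*

Taking $\Omega(t)=t^a$ gives the rates in the Introduction. For analytic designs we can dispense with periodicity and link conditions, and allow any numbers of instruments and regressors.

**THEOREM 3.3** *Suppose the design is analytic and Assumption 3.1 holds. Fix $\epsilon<1/2$. There are $C$, $n_0$ and $\theta\in(0,1)$ such that, for all $n\ge n_0$ and $0\le b\le1$:*

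$$\sup_{\mathcal P(b,\epsilon)}E|\hat h_{1/2}-h_0|_\infty\le C\,R_m(0,0),\qquad m=\big\lfloor\min\{n,1/b\}^{\theta}\big\rfloor$$

*For $b=0$, the ratio of the left-hand side to $R_n(0,0)$ has a finite lower limit. The ratio is bounded if $R_n(0,0)$ is of exact order $(\log n)^{-q_1}(\log\log n)^{q_2}$ for some $q_1,q_2$.*

In the last case, a researcher who knows the first stage and has a fully valid instrument gains at most a constant factor over one who knows neither the first stage nor where the instrument fails.

### 3.3. *Continuous Functionals*

Consider $\gamma(h)=E[w(X)h(X)]$, and treat the map $\gamma$ as known. Suppose that for some $\alpha\in L_2(\mu)$:

$$w(X)=E[\alpha(Z)|X]\tag{3.1}$$

Severini & Tripathi (2012) show that this condition is necessary for root-$n$ estimation with valid instruments. Deaner (2019, Theorem 2.4) shows that it characterizes robustness to small violations when the structural function is unrestricted. It implies:

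$$|\gamma(h)-\gamma(h_0)|\le E|\alpha(Z)|\cdot|A[h-h_0]|_\infty$$

Fix $q\ge1$. Let $\mathcal P_q(b,\epsilon)$ be the set of pairs with the given design, $h_0\in\mathcal H$ and $E[Y^2]\le M^2$ for which $|u_0|\le b$ outside some union of $q$ axis-parallel boxes of total probability at most $\epsilon$. The boxes are unknown and $u_0$ need not be smooth.

**THEOREM 3.4** *a. Suppose the design is entire and $p>d_X/2$. Fix $\epsilon<1/2$ and $\eta\in(0,1/2)$, and let $J=\lceil n^{\eta/(2d)}\rceil$. Then for all $n$ and all $0\le b\le1$:*

$$\sup_{\mathcal P_q(b,\epsilon)}E\big|A[\hat h_{1/2}-h_0]\big|_\infty\le C\big(b^{1-\eta}+n^{-1/2+\eta}\big)$$

*The same bound, multiplied by $E|\alpha(Z)|$, holds for $E|\gamma(\hat h_{1/2})-\gamma(h_0)|$ for every functional that satisfies (3.1).*

*b. Consider any design in which no nonzero $\alpha\in L_2(\mu)$ has $E[\alpha(Z)|X]=0$. Suppose $w\ne0$ satisfies (3.1) and $\epsilon>0$. Then:*

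$$\sqrt n\,\inf_{\hat\gamma}\sup_{\mathcal P_q(0,\epsilon)}E|\hat\gamma-\gamma(h_0)|\to\infty$$

When both parts apply, the parametric rate is lost, but by less than any power of $n$. Part a. does not require completeness. It also shows that the reduced form that would prevail under validity, $A[h_0]$, is recovered at nearly the parametric rate, even on the set where the instruments fail.

## CONCLUSIONS

A continuous instrument supplies a continuum of moment conditions. When the first stage is complete and smooths strongly enough, any majority of them determines the structural function, and the researcher need not know which majority is correct. Under link conditions we find how much smoothing is enough, and the order of the bias when there is less.

Our results concern rates. The constants deteriorate as $\epsilon$ approaches $1/2$ and may be large. The least quantile problem is not convex, and we have not studied its computation. Sharp constants and practical algorithms are natural next steps.

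## APPENDIX A: PROOFS

For a set $E$, $|E|$ is its Lebesgue measure. We use four classical facts. For the first see Brudnyi & Ganzburg (1973). For the next two see DeVore & Lorentz (1993). For the last see van der Vaart & Wellner (1996, Theorems 2.7.1 and 2.14.1).

**(F1)** (Remez) If $T$ is a polynomial of degree at most $j$, $I$ is an interval and $E\subseteq I$ has positive measure, then $\sup_I|T|\le(4|I|/|E|)^j\sup_E|T|$.

**(F2)** (Bernstein, Jackson) Let $m\ge1$. A trigonometric polynomial $T$ with frequencies $\langle\xi\rangle\le m$ satisfies $\|T\|_{C^p}\le Cm^p|T|_\infty$. For periodic $h\in\mathcal H$, a de la Vallée Poussin mean gives such a $T$ with $|T_\xi|\le|h_\xi|$ and $|h-T|_\infty\le Cm^{-p}$.

**(F3)** (Landau, Kolmogorov) On $[0,1]$, for $j\ge2$, $|f'|_\infty\le C_j|f|_\infty^{1-1/j}(|f|_\infty+|f^{(j)}|_\infty)^{1/j}$.

**(F4)** The logarithm of the covering number of $\mathcal H$ at radius $u$ in the supremum norm is at most $Cu^{-d_X/p}$. For a uniformly bounded class with such a bound and $p>d_X/2$, the expected supremum of the absolute centered sample means is at most $Cn^{-1/2}$.

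### A.1. *Proofs for Sections 1 and 2*

**Proof of Proposition 1.1.** If $h,h'\in\Theta(g_0)$, then $f=(h-h')/2$ lies in $\mathcal H$ and $\mu(|A[f]|>b)\le2\epsilon$. So the diameter is at most $2\omega(b,2\epsilon)$.

Conversely, take $f\in\mathcal H$ with $\mu(|A[f]|>b)\le2\epsilon$. Split $\{|A[f]|>b\}$ into disjoint sets $B_+$ and $B_-$ of probability at most $\epsilon$, and let $g_0=(1_{B_+}-1_{B_-})A[f]$. Then $|g_0-A[f]|\le b$ off $B_-$ and $|g_0+A[f]|\le b$ off $B_+$. So $\pm f\in\Theta(g_0)$. The formula for $\epsilon^*$ is the case $b=0$. ∎

The next lemma propagates smallness from an arbitrary measurable set. Part i. is a localized variant of the inequalities of Bang (1953) and Nazarov *et al.* (2004). The analytic case of part ii. is due to Vessella (1999), and the reduction to a segment follows Brudnyi & Ganzburg (1973). We give a direct proof that yields the dependence on $\epsilon$ we need.

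**LEMMA A.1** *Suppose Assumption 2.1 holds and fix $\bar\epsilon<1$. Let $h$ be continuous with $|h|_\infty\le1$ and $\mu(|A[h]|>b)\le\epsilon\le\bar\epsilon$. The following hold with constants that do not depend on $h$, $b$ or $\epsilon$.*

*i. There is $C_*$ such that, if $b\le1/e$ and a finite $k\in[1,K(b)]$ satisfies $\mathcal I(k,K(b))\ge C_*\epsilon^{1/d}$, then $|A[h]|_\infty\le Ce^{-\Omega(k)/4}$.*

*ii. If the design is analytic, then $|A[h]|_\infty\le Cb^\theta$ for some $\theta\in(0,1)$. If it is entire, this holds for each $\theta\in(0,1)$.*

**Proof.** Let $g=vA[h]$. Then $|g|\le|A[h]|\le|g|/\min v$ and $|g|\le1$. If $\epsilon=0$, continuity gives $|g|_\infty\le b$ and both parts follow. Suppose $\epsilon>0$ and fix $z_0\in\mathcal Z$. It suffices to bound $|g(z_0)|$.

*Step 1: reduction to a segment.* Let $r=\sqrt d\min\{1,(2\epsilon/\inf f_Z)^{1/d}\}$, and let $D$ be the intersection of $\mathcal Z$ with the ball of radius $r$ about $z_0$. The set $D$ is convex and contains a copy of $\mathcal Z$ scaled by $r/\sqrt d$.

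If $r<\sqrt d$, then $\{|g|>b\}$ fills at most half of $D$. Otherwise $D=\mathcal Z$. In both cases $\{|g|\le b\}$ fills a fraction of $D$ of at least $\beta=\min\{1/2,(1-\bar\epsilon)/\sup f_Z\}$.

In polar coordinates about $z_0$, there is therefore a unit vector $e_0$ and a segment $S=\{z_0+te_0:0\le t\le\ell\}\subseteq D$, with $\ell>0$, such that:

$$\int_0^\ell1\{|g(z_0+te_0)|\le b\}\,t^{d-1}dt\ge\beta\ell^d/d$$

Put $\vartheta=\beta/(2d)$. From now on measures are one-dimensional. We have $|S|\le C\epsilon^{1/d}$, and $\{|g|\le b\}$ fills a fraction of $S$ of at least $2\vartheta$.

*Step 2: one interval.* Suppose $\{|g|\le y\}$ fills a fraction of at least $\vartheta$ of an interval $I\subseteq S$. For $j\ge1$ let $\rho=eC_0\Omega^{-1}(j)|I|/j$. Since $j!\ge(j/e)^j$, a Taylor polynomial of degree $j-1$ is within $\rho^j$ of $g$ on $I$. By (F1):

$$\sup_I|g|\le(4/\vartheta)^j(y+2\rho^j)\tag{A.1}$$

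*Step 3: growth of the set where $g$ is small.* Let $B=2\log(12/\vartheta)$ and define:

$$E_i=\{z\in S:|g(z)|\le e^{-B2^i}\},\qquad\ell_i=\frac{e^{-B-1}\,2^i}{C_0\,\Omega^{-1}(2^i)}$$

Let $i\ge0$. Suppose $|I|\le\ell_i$ and $E_i$ fills a fraction of at least $\vartheta$ of $I$. Then (A.1) with $j=2^i$ gives $\sup_I|g|\le(12/\vartheta)^je^{-Bj}=e^{-Bj/2}$. That is, $I\subseteq E_{i-1}$. We claim that:

$$|E_i|\ge2\vartheta|S|\quad\Longrightarrow\quad E_{i-1}=S\ \ \text{or}\ \ |E_{i-1}|\ge|E_i|+\ell_i/2\tag{A.2}$$

If $\ell_i\ge|S|$, take $I=S$. Otherwise $S$ is covered by at most $2|S|/\ell_i$ subintervals of length $\ell_i$, so $E_i$ fills a fraction of at least $\vartheta$ of one of them. If this is true of every subinterval of that length, then $E_{i-1}=S$. If not, then by sliding the subinterval we find one in which the fraction is exactly $\vartheta$. It lies in $E_{i-1}$ and contributes measure $(1-\vartheta)\ell_i\ge\ell_i/2$ outside $E_i$. Since $E_i\subseteq E_{i-1}$, this proves (A.2).

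*Step 4: part i.* Choose a finite $K\in[k,K(b)]$ with $\mathcal I(k,K)\ge C_*\epsilon^{1/d}/2$. Then $b\le e^{-\Omega(K)}$. If $\Omega(k)<B$, the claim follows from $|g|\le1$. Otherwise let $i_0\le i_1$ be the largest integers with $B2^{i_0}\le\Omega(k)$ and $B2^{i_1}\le\Omega(K)$.

With $t_i=\Omega^{-1}(B2^i)\ge\Omega^{-1}(2^i)$ we have:

$$\mathcal I(k,K)\le\sum_{i=i_0}^{i_1}\mathcal I(t_i,t_{i+1})\le\sum_{i=i_0}^{i_1}\frac{B2^{i+1}}{t_i}\le C\sum_{i=i_0}^{i_1}\ell_i$$

So for $C_*$ large enough, $\sum_{i=i_0}^{i_1}\ell_i>2|S|$. By Step 1, $|E_{i_1}|\ge2\vartheta|S|$. Apply (A.2) for $i=i_1,\dots,i_0$ in turn. The second alternative cannot hold every time, so $E_{i_0-1}=S$. Hence $|g(z_0)|\le e^{-B2^{i_0-1}}\le e^{-\Omega(k)/4}$.

*Step 5: part ii.* It suffices to treat small $b>0$. Larger $b$ is covered by $|g|\le1$, and $b=0$ follows by taking a limit.

If $\Omega(t)=t$, apply part i. with $k=e^{-C_*}\log(1/b)$. This gives $\theta=e^{-C_*}/4$.

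If the design is entire, apply (A.1) with $I=S$, $y=b$ and $j=\lceil(1-\theta)\log(1/b)/\log(4/\vartheta)\rceil$. Because $\Omega^{-1}(j)/j\to0$ and $|S|\le\sqrt d$, we have $\rho^j\le b$ for all sufficiently small $b$. So $|g(z_0)|\le(12/\vartheta)b^\theta$. ∎

**Proof of Theorem 2.1.** *a.* Let $h$ be continuous with $\mu(A[h]=0)>0$, and scale it so that $|h|_\infty\le1$. Since $\mathcal I(k,\infty)=\infty$, Lemma A.1.i applies with $b=0$ for every $k$. So $A[h]=0$, and $h=0$ by completeness. Proposition 1.1 now gives $\epsilon^*=1/2$.

It also follows that the sets $\{g_0=A[h]\}$ for distinct continuous $h$ intersect in null sets. At most $1/(1-\epsilon)$ of them can have probability at least $1-\epsilon$.

*b.* Lemma A.1.ii gives $\omega(b,\bar\epsilon)\le\omega(Cb^\theta,0)$. Now use (1.2). ∎

**Proof of Theorem 2.2.** Write $f_{\le m}$ and $f_{>m}$ for the parts of $f$ with frequencies $\langle\xi\rangle\le m$ and $\langle\xi\rangle>m$. We have $|f_\xi|\le e^{-\sigma_0\Omega(\langle\xi\rangle)}\|f\|_{(\sigma_0)}$ and $\Omega(t)\ge t^{a_0}$. So:

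$$\|f_{>m}\|_{C^p}\le C\sum_{\langle\xi\rangle>m}\langle\xi\rangle^{p+1}|f_\xi|\le Ce^{-\sigma_0\Omega(m)/2}\|f\|_{(\sigma_0)}\tag{A.3}$$

*Assumption 2.2.i implies Assumptions 1.2 and 2.1.* Completeness follows from the second inequality in 2.2.i. For $|h|_\infty\le1$, the first inequality bounds the $j$th directional derivatives of $A[h]$ by $C^j\sup_{t\ge1}t^je^{-\sigma_0\Omega(t)/2}$.

Let $N=\Omega^{-1}(j)$. For $t\le N$ the expression under the supremum is at most $N^j$. For $t=\lambda N$ with $\lambda\ge1$, (2.1) bounds it by $N^j(\lambda e^{-\sigma_0\lambda^{a_0}/2})^j\le(CN)^j$. So Assumption 2.1 holds with $v=1$.

*Upper bound.* Let $h\in\mathcal H$ satisfy $\mu(|A[h]|>b)\le\epsilon$, and let $k$ be as in Lemma A.1.i. Choose $\lambda\ge1$ with $\lambda^{a_0}\ge8\sigma_1$. If $k<\lambda$ then $|h|_\infty\le1\le Ck^{-p}$.

Otherwise put $m=k/\lambda$, so that $\sigma_1\Omega(m)\le\Omega(k)/8$. By (F2), Assumption 2.2.i and the lemma:

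$$|h|_\infty\le Cm^{-p}+Cm^de^{\sigma_1\Omega(m)}|A[h]|_\infty\le Cm^{-p}+Ck^de^{-\Omega(k)/8}\le Ck^{-p}$$

Take the supremum over admissible $k$. If there is none, then $k(b,C_*\epsilon^{1/d})=1$ and the bound is trivial.

*Lower bound.* Let $K=K(b)$, $x=c_0\epsilon^{1/d}$ and $k=k(b,x)$, where $c_0$ is chosen below. If $k=\infty$ there is nothing to prove. Otherwise $\mathcal I(k,K)\le x$.

*Case 1: $K<2k$.* Choose $\lambda\ge1$ with $\lambda^{a_0}\ge2/\sigma_0$, and let $m=\lceil\lambda K\rceil$. The real trigonometric polynomials with frequencies $\langle\xi\rangle\le m+1$ form a space of dimension $(2m+3)^d$. The equation $(A[h])_{\le m}=0$ imposes $(2m+1)^d$ real linear conditions, so it has a nonzero solution $h$ in that space.

Scale $h$ so that $|h|_\infty=cm^{-p}$. For small $c$, (F2) gives $h\in\mathcal H$, and (A.3) with Assumption 2.2.i gives $|A[h]|_\infty\le e^{-\sigma_0\Omega(m)/2}\le b$. Since $m\le Ck$, the bound follows.

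*Case 2: $K\ge2k$.* We use a truncated version of the construction of Ingham (1934). Let $t_i=2^ik$ for all $i\ge0$ with $2t_i\le K$. Let $D=4^{a_1}(\sigma_1+2)+d+1$ and $n_i=\lceil D\,\Omega(t_i)\rceil$.

Form a sum of independent random variables that includes, for each $i$, $n_i$ terms uniform on $[-1/t_i,1/t_i]$. Since $\mathcal I(t_i,2t_i)\ge\Omega(t_i)/(2t_i)$, the sum is bounded in magnitude by:

$$\sum_i\frac{n_i}{t_i}\le4D\,\mathcal I(k,K)\le4Dx$$

Let $G$ be the law, modulo one, of a vector of $d$ independent copies of the sum. Its support has volume at most $(8Dx)^d$. Choose $c_0$ so that the support has $\mu$-probability at most $\epsilon$.

We have $G_0=1$ and $|G_\xi|\le1$. For $\xi\ne0$ and every $i$, the bound $|\sin u/u|\le1/|u|$ applied to the largest coordinate gives:

$$|G_\xi|\le\Big(\frac{t_i}{e\langle\xi\rangle}\Big)^{n_i}$$

If $k<\langle\xi\rangle\le K$, some $i$ has $t_i\le\langle\xi\rangle<4t_i$. By (2.1), $|G_\xi|\le e^{-(\sigma_1+2)\Omega(\langle\xi\rangle)}$. Hence:

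$$\|G_{\le K}\|_{(\sigma_1)}\le Ck^de^{\sigma_1\Omega(k)}\le Ce^{(\sigma_1+1)\Omega(k)}$$

If $K<\infty$, the last index has $K/4<t_i\le K$ and $n_i\ge\max\{d+1,2\Omega(K)\}$. Hence:

$$\sum_{\langle\xi\rangle>K}|G_\xi|\le e^{-2\Omega(K)}\sum_{\langle\xi\rangle>K}\Big(\frac K{\langle\xi\rangle}\Big)^{d+1}\le CK^de^{-2\Omega(K)}\le Cb$$

If $K=\infty$ this sum is empty. In both cases $G$ has a continuous density, and $|G_{\le K}|\le Cb$ outside its support.

By Assumption 2.2.ii there is $f$ with $A[f]=G_{\le K}$ and $\|f\|_{(\sigma_0)}\le Ce^{(\sigma_1+1)\Omega(k)}$. Because $A$ is a conditional expectation and $G_{\le K}$ integrates to one, $|f|_\infty\ge1$.

Let $m=\lambda k$ with $\lambda^{a_0}=2(\sigma_1+1)/\sigma_0$. By (A.3), $\|f_{>m}\|_{C^p}\le C$. Then by (F2):

$$\|f\|_{C^p}\le Cm^p(|f|_\infty+C)+C\le Ck^p|f|_\infty$$

For small $c$, the function $h=ck^{-p}f/|f|_\infty$ therefore lies in $\mathcal H$ and satisfies $|A[h]|\le b$ outside the support of $G$. This proves the lower bound.

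*Breakdown point.* If $\mathcal I(1,\infty)=\infty$, apply Theorem 2.1.a. If $\mathcal I(1,\infty)<\infty$ and $\epsilon>0$, then $k(0,c_0\epsilon^{1/d})<\infty=K(0)$. Case 2, which used only Assumption 2.2.ii, gives $\omega(0,\epsilon)>0$. So $\epsilon^*=0$. ∎

**Proof of Theorem 2.3.** We use a dimension count of the kind developed in Koch *et al.* (2021).

Suppose the design is piecewise analytic. By Fubini's theorem there is an interior point $x_0$ at which the section of the exceptional set is null. The complement of that section is open, so it contains a finite union $E$ of closed cubes with $\mu(E)\ge1-\epsilon$. By compactness there is a closed cube $O$ about $x_0$, interior to $\mathcal X$, such that $O\times E$ avoids the exceptional set.

On this compact set the $j$th directional derivatives of $f(x|z)$ in $z$ are bounded by $(Cj)^j$. The same bound then holds on $E$ for $A[h]$, whenever $h$ is supported in $O$ and $|h|_\infty\le1$. Set $v=1$. If instead the design is analytic, the bound holds for $vA[h]$ with $E=\mathcal Z$ and any interior cube $O$.

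Subdivide the cubes of $E$ into a fixed number $N$ of cubes, so small that for every $j$ the Taylor polynomial of $vA[h]$ of degree $j-1$ about each center has error at most $e^{-j}$ on that cube. Take $j=\lceil\log(1/b)\rceil$. Requiring all these polynomials to vanish imposes at most $Nj^d$ linear conditions on $h$.

Let $m$ be the smallest integer with $m^{d_X}>Nj^d$. Place $m^{d_X}$ disjointly supported copies of a smooth bump in $O$, each of width proportional to $1/m$. Some nonzero linear combination $h$ satisfies the conditions. Scale it so that $|h|_\infty=cm^{-p}$. For small $c$ we have $h\in\mathcal H$ and $|A[h]|\le e^{-j}\le b$ on $E$. Since $m\le Cj^{d/d_X}$, the result follows. ∎

### A.2. *Proofs for Section 3*

Let $r_h=g_0-A[h]$. For a function $f$ of $Z$, let $f^J$ be its conditional mean given the cell. Below, $I$ ranges over cells. Define:

$$\Delta_1=\sup_{h\in\mathcal H}\int|\hat r_h-r_h^J|\,d\hat\mu,\qquad\Delta_2=\sum_I|\hat\mu(I)-\mu(I)|,\qquad\Delta_3=\sup_{h\in\mathcal H}\int|r_h-r_h^J|\,d\mu$$

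Let $\Delta=\Delta_1+\Delta_2+\Delta_3$.

**LEMMA A.2** *Suppose $E[Y^2]\le M^2$ and let $J$ be any positive integer.*

*i. $E[\Delta_1+\Delta_2]\le C\big((J^{d+d_X}/n)^{1/2}+J^{-\min\{p,1\}}\big)$. If $p>d_X/2$, then also $E[\Delta_1+\Delta_2]\le CJ^dn^{-1/2}$.*

*ii. If $0<\delta\le1$ and $\Delta\le\delta^2$, then for all $h\in\mathcal H$ and $t\ge0$:*

$$\hat\mu(|\hat r_h|>t+2\delta)\le\mu(|r_h|>t)+\delta,\qquad\mu(|r_h|>t+2\delta)\le\hat\mu(|\hat r_h|>t)+\delta$$

**Proof.** *i.* By the Cauchy–Schwarz inequality, $E[\Delta_2]\le(J^d/n)^{1/2}$. Next:

$$\int|\hat r_h-r_h^J|\,d\hat\mu=\sum_I\Big|\frac1n\sum_{i=1}^n1\{Z_i\in I\}\big(Y_i-h(X_i)-E[Y-h(X)|Z\in I]\big)\Big|$$

The terms in $Y$ contribute at most $M(J^d/n)^{1/2}$ in expectation.

Divide $\mathcal X$ into $J^{d_X}$ equal cubes $I'$. Each $h\in\mathcal H$ is uniformly within $CJ^{-\min\{p,1\}}$ of a function that is constant on these cubes and bounded by one. So the terms in $h$ contribute at most:

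$$CJ^{-\min\{p,1\}}+\sum_{I,I'}\Big|\frac1n\sum_{i=1}^n1\{Z_i\in I\}\big(1\{X_i\in I'\}-P(X\in I'|Z\in I)\big)\Big|$$

The double sum has expectation at most $\sum_{I,I'}(P(Z\in I,X\in I')/n)^{1/2}\le(J^{d+d_X}/n)^{1/2}$.

For the second bound, apply (F4) in each cell to the functions $1\{z\in I\}(h(x)-E[h(X)|Z\in I])$.

*ii.* By Markov's inequality, $\hat\mu(|\hat r_h-r_h^J|>\delta)\le\Delta_1/\delta$ and $\mu(|r_h-r_h^J|>\delta)\le\Delta_3/\delta$. The set $\{|r_h^J|>t+\delta\}$ is a union of cells, so its probabilities under $\mu$ and $\hat\mu$ differ by at most $\Delta_2$. The three errors sum to at most $\Delta/\delta\le\delta$. ∎

We also use a standard two-point bound. Suppose $Y=\pm g(Z)+U$, where $U$ is standard normal and independent of $(X,Z)$, and $E[g(Z)^2]\le1/(4n)$. The Kullback–Leibler divergence between the two laws of the sample is $2nE[g(Z)^2]\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So if a target equals $\pm\psi$ under the two laws, every estimator has expected error at least $\|\psi\|/2$ under one of them.

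**Proof of Theorem 3.1.** *a.* Let $t=n^{-1/2}/2$, and take $h\in\mathcal H$ with $\mu(|A[h]|>b+t)\le\epsilon$. Let $g$ be $A[h]$ truncated to $[-t,t]$. Truncation is 1-Lipschitz, so $\pm g\in\mathcal G$. Also $|g-A[h]|>b$ only where $|A[h]|>b+t$.

The two laws $Y=\pm g(Z)+U$, with structural functions $\pm h$, therefore lie in $\mathcal P(b,\epsilon)$. The two-point bound gives $R_n(b,\epsilon)\ge\frac12\omega(b+t,\epsilon)$. Now use (1.2).

*b.* Averaging over cells is a contraction in $L_1(\mu)$ that fixes functions constant on cells. So $\Delta_3\le4MJ^{-s}$. By Lemma A.2.i and the choice of $J$, $E[\Delta]\le C\delta_n^3$. Thus $\Delta\le\delta_n^2$ with probability at least $1-C\delta_n$.

Work on this event and write $\delta=\delta_n$. Lemma A.2.ii gives $Q_\tau(h_0)\le b+2\delta$. Hence $Q_\tau(\hat h_\tau)\le b+2\delta$, and the lemma gives $\mu(|r_{\hat h_\tau}|>b+4\delta)\le\tau+\delta$. Together with (1.1):

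$$\mu\big(|A[\hat h_\tau-h_0]|>2b+4\delta\big)\le\epsilon+\tau+\delta$$

Since $(\hat h_\tau-h_0)/2\in\mathcal H$:

$$|\hat h_\tau-h_0|_\infty\le2\omega(b+2\delta,\epsilon+\tau+\delta)\tag{A.4}$$

The complementary event adds at most $C\delta_n$ to the risk. By (1.2) this is absorbed in the bound.

*c.* On the same event, Lemma A.2.ii shows that $\Theta(g_0)\subseteq\hat\Theta$. It also shows that each $h\in\hat\Theta$ has $\mu(|r_h|>b+4\delta)\le\epsilon+2\delta$. The diameter bound follows as in Proposition 1.1.

*d.* Continuous functions are dense in $L_1(\mu)$, so the contractions $f\mapsto f^J$ converge pointwise to the identity. They therefore converge uniformly on the compact set $\{r_h:h\in\mathcal H\}$. Hence $\Delta\to^p0$, and for each small fixed $\delta$, (A.4) holds with probability tending to one.

It remains to show that $\omega(t,\epsilon')\to0$ as $t\to0$ whenever $\epsilon'<2\epsilon^*$. If not, compactness gives $h_j\to h\ne0$ in $\mathcal H$ and $t_j\to0$ with $\mu(|A[h_j]|>t_j)\le\epsilon'$. Then $\mu(|A[h]|>t)\le\epsilon'$ for every $t>0$. So $\mu(A[h]\ne0)\le\epsilon'$, which contradicts Proposition 1.1. ∎

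**Proof of Theorem 3.2.** The lower bound follows from Theorems 3.1.a and 2.2.

For the upper bound, let $b'=b+4\delta_n$ and $\epsilon'=2\epsilon+4\delta_n$. For large $n$, $b'\le1/e$ and $\epsilon'\le\bar\epsilon+1/2<1$. By Theorems 3.1 and 2.2, the risk and the diameter are at most $Ck(b',C_2(\epsilon')^{1/d})^{-p}$ for some constant $C_2$. We compare this with the stated bound.

Let $K=K(b+1/n)$. Since $b'\le5(b+1/n)^\kappa$ and $\log(1/b')\ge1$, we have $\log(1/b')\ge\kappa\Omega(K)/3$. So $K(b')\ge K/\lambda$, where $\lambda^{a_0}=3/\kappa$.

Let $k=k(b+1/n,C_3\epsilon^{1/d})$, with $C_3$ chosen below. If $k\le2\lambda$ the stated bound is trivial. Otherwise $\mathcal I(k,K)=C_3\epsilon^{1/d}$, and a change of variables with (2.1) gives:

$$\mathcal I\Big(\frac k{2\lambda},K(b')\Big)\ge\mathcal I\Big(\frac k{2\lambda},\frac K{2\lambda}\Big)+\mathcal I\Big(\frac K{2\lambda},\frac K\lambda\Big)\ge(2\lambda)^{-a_1}C_3\epsilon^{1/d}+\frac1K$$

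We have $K\le(\log n)^{1/a_0}$, so $1/K\ge C_2(4\delta_n)^{1/d}$ for large $n$. For large $C_3$ the right-hand side is therefore at least $C_2(\epsilon')^{1/d}$. Hence $k(b',C_2(\epsilon')^{1/d})\ge k/(2\lambda)$, which proves the upper bound.

For the three cases, let $K=K(1/n)$ and fix $x>0$. The bounds with $\epsilon=0$ show that $R_n(0,0)$ is of order $K^{-p}$.

In case a., $k(1/n,x)\le k(0,x)<\infty$.

In case b., $k(1/n,x)\to\infty$. But $\mathcal I(K/\lambda,K)\to0$ for each fixed $\lambda\ge1$, so $k(1/n,x)/K\to0$.

In case c., $\mathcal I(k,K)\ge c\log(K/k)$, so $k(1/n,x)\ge e^{-x/c}K$.

Finally, let $\Omega(t)=t^a$, so that $K(b)=(\log(1/b))^{1/a}$. If $a<1$, direct integration gives $k(b,x)^{a-1}=\min\{1,K(b)^{a-1}+(1-a)x\}$. If $a\ge1$, then $e^{-x}K(b)\le k(b,x)\le K(b)$. These give the rates in the Introduction. ∎

**Proof of Theorem 3.3.** Fix $\bar\epsilon\in(\epsilon+1/2,1)$, and let $\theta_0$ be the exponent in Theorem 2.1.b. Put $y=\min\{n,1/b\}^{-\kappa}$, so that $b+2\delta_n\le3y$.

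For large $n$, Theorem 3.1.b, (1.2) and Theorem 2.1.b bound the risk by $C\omega(y^{\theta_0},0)$. With $\theta=2\kappa\theta_0$ we have $y^{\theta_0}\le m^{-1/2}$. By Theorem 3.1.a, $\omega(m^{-1/2},0)\le4R_m(0,0)$. This proves the inequality, and the last sentence of the theorem follows from it.

Suppose that the ratio tends to infinity. Then for each $\zeta>0$ we have $R_n(0,0)\le\zeta R_{\lfloor n^\theta\rfloor}(0,0)$ for all large $n$. Start from a large $n_1$ and let $n_{j+1}=\lceil n_j^{1/\theta}\rceil$. Minimax risk is nonincreasing in the sample size, so $R_{n_j}(0,0)\le C\zeta^j$.

On the other hand, $\log n_j\le(2/\theta)^j\log n_1$. So Theorems 2.3 and 3.1.a give $R_{n_j}(0,0)\ge c(\theta/2)^{jpd/d_X}$. For small $\zeta$ this is a contradiction. ∎

**Proof of Theorem 3.4.** *a.* Write $\hat h=\hat h_{1/2}$, $g=A[\hat h-h_0]/2$ and $y=|g|_\infty\le1$. Let $\zeta=(1/2-\epsilon)/4$. It suffices to consider large $n$.

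The cells that meet the $q$ boxes have total probability at most $\epsilon+Cq/J\le\epsilon+\zeta$. On all other cells $|r_{h_0}^J|\le b$. By Lemma A.2.i, $E[\Delta_1+\Delta_2]\le Cn^{-(1-\eta)/2}$.

Work on the event $\Delta_2\le\zeta/2$, and let $t=2\Delta_1/\zeta$. By Markov's inequality, $\hat\mu(|\hat r_h-r_h^J|>t)\le\zeta/2$ for all $h\in\mathcal H$. So $\hat\mu(|\hat r_{h_0}|>b+t)\le\epsilon+2\zeta<1/2$.

It follows that $Q_{1/2}(\hat h)\le b+t$, and so $\mu(|r_{\hat h}^J|>b+2t)\le1/2+\zeta$. Since $2g^J=r_{h_0}^J-r_{\hat h}^J$:

$$\mu(|g^J|>b+t)\le\tfrac12+\epsilon+2\zeta=1-2\zeta$$

Choose $\theta\in[1-\eta,1)$ so close to one that $\eta\theta/(d(1-\theta^2))\ge1$. Apply (F3) to $vg$ along lines parallel to the axes, with $1-1/j\ge\theta$. Because $v$ is Lipschitz and bounded away from zero, $g$ is Lipschitz with constant at most $Cy^\theta$. Hence $|g-g^J|\le Cy^\theta/J$, and:

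$$\mu(|g|>b+t+Cy^\theta/J)\le1-2\zeta$$

Lemma A.1.ii now gives:

$$y\le C(b+t)^\theta+Cy^{\theta^2}J^{-\theta}$$

If the first term is the larger, then $y\le C(b+t)^\theta$. Otherwise $y\le CJ^{-\theta/(1-\theta^2)}\le Cn^{-1/2}$. By Jensen's and Markov's inequalities:

$$E[y]\le C(b+E[t])^\theta+Cn^{-1/2}+P(\Delta_2>\zeta/2)\le C\big(b^\theta+n^{-\theta(1-\eta)/2}\big)$$

The result follows because $\theta\ge1-\eta$ and $(1-\eta)^2/2\ge1/2-\eta$.

*b.* The function $\alpha$ in (3.1) is unique and nonzero. Choose a box $B$ with $\mu(B)\le\epsilon$ on which $\alpha$ does not vanish almost everywhere. Let $\mathcal V$ be the linear span of $\mathcal H$, which is dense in the square-integrable functions of $X$.

Suppose $|\gamma(h)|\le C\|1_{B^c}A[h]\|_{L_2(\mu)}$ on $\mathcal V$. By the Riesz representation theorem, there is $\alpha'\in L_2(\mu)$ that vanishes on $B$ and satisfies $\gamma(h)=E[\alpha'(Z)h(X)]$ on $\mathcal V$. Then $\alpha'$ solves (3.1), which contradicts uniqueness.

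So for every $T>0$ there is $h\in\mathcal V$ with $\|1_{B^c}A[h]\|_{L_2(\mu)}\le1$ and $\gamma(h)\ge T$. For large $n$, $h_n=h/(2\sqrt n)$ lies in $\mathcal H$. The laws $Y=\pm1\{Z\notin B\}A[h_n](Z)+U$, with structural functions $\pm h_n$, lie in $\mathcal P_q(0,\epsilon)$. By the two-point bound the minimax risk is at least $T/(4\sqrt n)$. Since $T$ is arbitrary, the result follows. ∎
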